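# The Price of Equal Weights in Synthetic Design: Three Rates of Pre-treatment Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely $K$ equally weighted treated units can be matched by a synthetic control when the experimenter selects them from $N$ candidates observed for $T$ periods. If the treated units may be reweighted and $2K>T$, Radon's theorem gives an exact match. We show that with equal weights no number of candidates guarantees one, for any $K$ and any $T\ge2$. For bounded outcomes, the worst-case imbalance decays polynomially in $N$ if and only if $2K\le T$, and it decays exponentially if $K\ge T$. A third rate occurs in between: for every odd $K\ge3$ and $T=2K-1$, it is $N^{-\Theta(\log N)}$. For infinitely many $T$, exponential decay requires $K\ge 2(T+1)/3$. When a fixed share of the units, at most a quarter, is treated, a polynomial-time procedure attains the optimal exponent up to a factor of order $\log N$.

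## 1 Introduction

A synthetic control is credible to the extent that it tracks the treated units before the intervention (Abadie et al., 2010). In an observational study the quality of this fit is outside the researcher's control. An experimenter can instead look through the candidates and treat those that are easy to match.

Doudchenko et al. (2021) formulate this search as an optimization problem. Their *two-way global* problem places adjustable nonnegative weights on both groups, so the optimizer also decides which weighted average of the treatment effects is estimated. Their *one-way global* problem gives the treated units equal weights, and its estimand is the ordinary average effect on the treated. The two perform almost identically in their simulations.

We ask whether a large enough pool of candidates always contains an equally weighted treatment group that can be matched exactly and, if it does not, how close one can come. Geometrically, we seek $K$ of $N$ points in $\mathbb R^T$ whose centroid lies in the convex hull of the others. For the two-way problem the question of exact fit is classical. It is guaranteed when $2K>T$ (Radon, 1921), and neighborly polytopes show that it can fail otherwise (Gale, 1963).

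For the one-way problem we find that exact fit is never guaranteed once there are two periods. The classical threshold survives as the point where polynomial decay of the imbalance ends, but exponential decay need not begin there. With three treated units and five periods the correct rate is $N^{-\Theta(\log N)}$.

We are not aware of earlier work on this worst-case quantity. Three lines of research are close to it. First, Abadie and Zhao (2021) bound the bias of synthetic-control designs under assumptions on the fit, and Lu et al. (2022) analyze an algorithm for the two-way problem assuming that an exactly balanced design exists in the population. We derive the attainable fit from boundedness alone. Second, Martínez-Sandoval and Padrol (2021) determine the dimensions in which all $K$-point centroids can be in convex position. Our condition compares each centroid with the remaining original points, and it can hold for arbitrarily many points in the plane. Finally, with equal weights on both groups, exponentially small imbalance is attainable for Gaussian data (Turner et al., 2020), and the rate $N^{-\Theta(\log N)}$ is familiar from the differencing algorithm of Karmarkar and Karp (1982). There that rate describes one algorithm. Here it describes the exact optimum.

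Section 2 defines the problem, and Section 3 states the main results and explains where the rates come from. Section 4 treats large experiments and computation. Section 5 records what remains open. The proofs are in the supplementary materials.

## 2 Setting

Unit $i=1,\dots,N$ has pre-treatment outcomes $y_i=(Y_{i1},\dots,Y_{iT})$, scaled to lie in $[-1,1]^T$. A *design* consists of a set $I$ of $K<N$ treated units and weights $w_j\ge0$, $j\notin I$, that sum to one. Write $\bar y_I=K^{-1}\sum_{i\in I}y_i$. For a penalty factor $\lambda\ge0$, the objective of Doudchenko et al. (2021) is

$$
J(I,w)=\frac1T\Big\|\bar y_I-\sum_{j\notin I}w_jy_j\Big\|_2^2+\lambda\Big(\frac1K+\sum_{j\notin I}w_j^2\Big).\tag{one-way global}
$$

We call the square root of the first term the *imbalance*. Its smallest value on a panel, and the worst case over panels, are

$$
\delta_K(Y)=\min_{|I|=K}\frac{\operatorname{dist}\big(\bar y_I,\operatorname{conv}\{y_j:j\notin I\}\big)}{\sqrt T},
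\qquad
\Delta(N,K,T)=\sup_{Y\in[-1,1]^{N\times T}}\delta_K(Y).
$$

The minimum of $J$ lies between $\delta_K(Y)^2+\lambda/K$ and $\delta_K(Y)^2+2\lambda$. Thus $\delta_K(Y)^2$ is the part of the objective that remains as the penalty vanishes.

Each of the following changes makes exact fit possible on every panel.

- If $T=1$ and $N\ge K+2$, keep a smallest and a largest unit as controls.
- If negative control weights are allowed and $N\ge K+T+1$, keep an affine basis of the data among the controls.
- If the treated weights are free, $2K>T$ and $N\ge K+T+2$, use Radon's theorem: any $T+2$ points split into two parts whose convex hulls meet. Treat the smaller part, which has at most $K$ points, and pad it with other units of weight zero.

The closed forms in Theorem 1 of Doudchenko et al. (2021) use the first two simplifications, so the behavior below does not appear in them.

## 3 Design

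In this section $K$ and $T$ are fixed, $N$ tends to infinity, and the implied constants depend only on $K$ and $T$.

**Theorem 1.** *Let $K\ge1$ and $T\ge2$. Then $\Delta=\Delta(N,K,T)$ is positive for every $N>K$, and $\log(1/\Delta)=O(N)$. Moreover:*

*(i) If $2K\le T$, then $\log(1/\Delta)=\Theta(\log N)$.*

*(ii) If $2K>T$, then $\log(1/\Delta)=\Omega(\log^2N)$. If $K\ge3$ is odd and $T=2K-1$, then $\log(1/\Delta)=\Theta(\log^2N)$.*

*(iii) If $K\ge T$, then $\log(1/\Delta)=\Theta(N)$.*

Table 1 displays the result for three treated units.

**Table 1.** Worst-case imbalance for $K=3$ and large $N$.

| Periods | $T=1$ | $T=2,3$ | $T=4$ | $T=5$ | $T\ge6$ |
|---|---|---|---|---|---|
| One-way imbalance | $0$ | $e^{-\Theta(N)}$ | between the adjacent rates | $N^{-\Theta(\log N)}$ | $N^{-\Theta(1)}$ |
| Exact two-way fit guaranteed | yes | yes | yes | yes | no |

Exact fit fails when units have very different magnitudes. On a parabola with geometrically spaced points, the largest treated unit cannot be offset by the other treated units. The two-way problem escapes by giving that unit a small weight.

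The guarantees in (ii) and (iii) show that a panel without an exact fit must contain many different scales. When $K\ge T$, deleting a bounded number of units halves the largest volume of a simplex spanned by the data, and this can be repeated on the order of $N$ times. When only $2K>T$ is assumed, a constant fraction of the units lies in a polynomially thin slab, and this can be repeated on the order of $\log N$ times.

The second argument discards most of the units at every step, yet it cannot be improved in general. That is a consequence of the next theorem.

**Theorem 2.** *Let $j\ge0$ and $k\ge1$ be integers with $T+1\ge2^j(2k+1)$ and $K<2^j(k+1)$. Then*

$$
\log\big(1/\Delta(N,K,T)\big)=O(\log^{j+1}N).
$$

*In particular, if $T+1=3\cdot2^j$, this bound holds for every $K<2(T+1)/3$.*

The hard panels place the units at the leaves of a binary tree. At the first node where a group of $2k+1$ treated units splits, one side contains at most $k$ of them. Using twice as many coordinates, we build an affine function of the outcomes that is nearly zero on the other side and separates those few units from their neighbors. A polynomial factor is lost at each of the $\log N$ levels of the tree. Repeating the construction gives larger values of $j$. Recursive flattening of this kind is reminiscent of the point sets of Horton (1983).

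## 4 Practice

**Size of the candidate pool.** Suppose that the imbalance must be at most $\varepsilon$ on every panel. By Theorem 1, the number of candidates required is $\varepsilon^{-\Theta(1)}$ if $2K\le T$. It is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ in the sharp cases of (ii), and $\Theta(\log(1/\varepsilon))$ if $K\ge T\ge2$. One additional treated unit can therefore change the order of magnitude of the required pool.

**Large experiments.** Our constants in Theorem 1 deteriorate quickly with $K$ and $T$. The following bounds are uniform in all three parameters.

**Theorem 3.** *(a) For $T\ge3$ and $N\ge2$ there is a panel such that, simultaneously for all $1\le K<N$,*

$$
\delta_K(Y)\ge\frac{27^{-N/\lfloor T/3\rfloor}}{4K\sqrt T}.
$$

*(b) There are absolute constants $c,C>0$ and a randomized algorithm, using polynomially many arithmetic operations in $N$ and $T$, with the following property. For every panel and every $1\le K\le N/4$, it returns with probability at least $1/2$ a design whose control weights are at most $C/N$ and whose imbalance is at most*

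$$
C\sqrt N\exp\Big(-\frac{cK}{T\log N}\Big).
$$

When $K$ is proportional to $N$, the two exponents differ by a factor of order $\log N$. The algorithm repeatedly removes units of high leverage, an idea taken from the outlier removal of Dunagan and Vempala (2004). It then randomizes and corrects the control weights by ridge regression, as in Ben-Michael et al. (2021). The trimming keeps the corrected weights nonnegative.

**Computational complexity.** Doudchenko et al. (2021) show that exact optimization is NP-hard. Theorem 3 gives an approximation guarantee. Let $0<\lambda\le1$ and $C'T\log N\log(N/\lambda)\le K\le N/4$, where $C'$ is a large absolute constant. The squared imbalance in (b) is then at most $\lambda/N$, so $J\le\lambda/K+(C+1)\lambda/N$. Every design has $J\ge\lambda/K$. Hence the algorithm is within a factor $1+O(K/N)$ of the optimum on every panel.

## 5 Conclusion

Requiring equal weights on the treated units replaces the exact fit of Radon's theorem with a rate of convergence. We have found exactly when this rate is polynomial, and we have determined the order of its exponent for $K\ge T$ and for an infinite family of intermediate cases. These results concern the pre-treatment fit in the worst case. Carrying them over to the experimental periods requires a model for the outcomes.

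The range $T/2<K<T$ is not fully resolved. The smallest open case is $K=2$, $T=3$. We also do not know whether $K\ge2(T+1)/3$ always suffices for exponential decay.

## References

Abadie, A., A. Diamond, and J. Hainmueller (2010). Synthetic control methods for comparative case studies. *Journal of the American Statistical Association* 105, 493–505.

Abadie, A. and J. Zhao (2021). Synthetic controls for experimental design. arXiv:2108.02196.

Ben-Michael, E., A. Feller, and J. Rothstein (2021). The augmented synthetic control method. *Journal of the American Statistical Association* 116, 1789–1803.

Doudchenko, N., K. Khosravi, J. Pouget-Abadie, S. Lahaie, M. Lubin, V. Mirrokni, J. Spiess, and G. Imbens (2021). Synthetic design: An optimization approach to experimental design with synthetic controls. arXiv:2112.00278.

Dunagan, J. and S. Vempala (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences* 68, 335–373.

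Gale, D. (1963). Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics* 7, 225–232.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Horton, J. D. (1983). Sets with no empty convex 7-gons. *Canadian Mathematical Bulletin* 26, 482–484.

Karmarkar, N. and R. M. Karp (1982). The differencing method of set partitioning. Technical report, University of California, Berkeley.

Lu, Y., J. Li, L. Ying, and J. Blanchet (2022). Synthetic principal component design: Fast covariate balancing with synthetic controls. arXiv:2211.15241.

Martínez-Sandoval, L. and A. Padrol (2021). The convex dimension of hypergraphs and the hypersimplicial Van Kampen–Flores theorem. *Journal of Combinatorial Theory, Series B* 149. arXiv:1909.01189.

Radon, J. (1921). Mengen konvexer Körper, die einen gemeinsamen Punkt enthalten. *Mathematische Annalen* 83, 113–115.

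Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis* 3, 115–126.

Turner, P., R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*.

## A Supplementary materials

### A.1 Certificates

An affine function $g$ is a *certificate for $I$ with margin $\mu>0$* if

$$
g(y_j)\ge0\quad\text{for all }j\notin I,\qquad \sum_{i\in I}g(y_i)\le-\mu .
$$

Such a function is nonnegative on the convex hull of the controls and at most $-\mu/K$ at $\bar y_I$. Every design that treats $I$ therefore has imbalance at least

$$
\frac{\mu}{K\sqrt T\,\|\nabla g\|_2}.\tag{1}
$$

Conversely, if $\bar y_I$ lies outside that hull, a separating hyperplane provides a certificate.

### A.2 Proof of Theorem 1

**Failure of exact fit.** Let $b=K+2$ and $t_i=b^{i-N}$ for $0\le i\le N+1$. Set $y_i=(t_i,t_i^2,0,\dots,0)$ for $1\le i\le N$. Given $I$, let $j=\max I$. The polynomial $g(t)=(t-t_{j-1})(t-t_{j+1})$ is an affine function of the outcomes, and it is nonnegative at every unit other than $j$. Also

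$$
g(t_j)=-\frac{(b-1)^2}{b}\,t_j^2\le-Kt_j^2,\qquad g(t_i)\le t_{j-1}t_{j+1}=t_j^2\quad(i<j).
$$

So $g$ is a certificate with margin $t_j^2\ge b^{2-2N}$. Its gradient has norm at most $b+2$. By (1), $\Delta>0$ and $\log(1/\Delta)=O(N)$.

**The other lower bounds on $\Delta$.** For (i), apply Theorem 2 with $(j,k)=(0,K)$. For the second assertion of (ii), apply it with $(j,k)=(1,(K-1)/2)$.

**The upper bound on $\Delta$ in (i).** Some cube of side $O(N^{-1/T})$ contains $2K$ units. Treat $K$ of them and use the other $K$ as the synthetic control.

**Reduction to thin families.** Let $B$ be a family of more than $K$ points in $\mathbb R^r$, with repetitions allowed. Let $e(B)$ be the least Euclidean distance between the centroid of $K$ members and the convex hull of the others. Passing to a subfamily cannot decrease $e$. Call $B$ *$v$-thin* if every simplex spanned by $r+1$ members has volume at most $v$.

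**Lemma 1.** *There are $c>0$ and $n_0$, depending only on $K$ and $T$, with the following property. Let $1\le r\le T$, and let $B$ be a family of $n\ge n_0$ points in $\mathbb R^r$ with diameter at most $2\sqrt T$ and $e(B)>0$.*

*(a) If $r<2K$, then $B$ has an $\exp(-c\log^2n)$-thin subfamily of at least $\sqrt n$ points.*

*(b) If $r\le K$, then $B$ has an $\exp(-cn)$-thin subfamily of at least $n/2$ points.*

The lemma implies the upper bounds on $\Delta$ in (ii) and (iii), as follows. In a $v$-thin family choose $x_0$ arbitrarily. For $l=1,\dots,r$, choose $x_l$ farthest from the affine hull of $x_0,\dots,x_{l-1}$, at distance $h_l$. Then $h_1\ge\dots\ge h_r$ and $\prod_l h_l\le r!\,v$. The family therefore lies within $(r!\,v)^{1/r}$ of a hyperplane. Orthogonal projection onto that hyperplane changes $e$ by at most $2(r!\,v)^{1/r}$ and does not increase the diameter.

Starting from the panel, alternate between applying the lemma and projecting. After at most $T$ rounds we reach a family with $e=0$, since all points coincide in dimension zero. All families involved have at least $N^{2^{-T}}$ members in case (a), and at least $2^{-T}N$ in case (b). The projection errors sum to $\exp(-\Omega(\log^2N))$ and $\exp(-\Omega(N))$, respectively.

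**Proof of Lemma 1(a).** Let $P=\operatorname{conv}B$. If $P$ has volume zero, we are done. Otherwise we show that some subfamily $H$ satisfies

$$
|H|\ge\gamma n,\qquad \operatorname{vol}(\operatorname{conv}H)\le Cn^{-1/r}\operatorname{vol}P,\tag{2}
$$

where $\gamma\in(0,1)$ and $C$ depend only on $K$ and $T$. The condition $e>0$ passes to subfamilies. Unless the volume vanishes earlier, (2) can thus be applied $\lfloor\log n/(2\log(1/\gamma))\rfloor$ times while keeping at least $\sqrt n$ points. Each application multiplies the volume by at most $Cn^{-1/(2r)}$, which proves (a).

To prove (2), use the norm whose unit ball is $P-P$. Put $\eta=3(2/n)^{1/r}$, which is at most $1$ for large $n$. Let $Z\subset B$ be a maximal subfamily with pairwise distances greater than $\eta$. The balls of radius $\eta/2$ about its members are disjoint and lie in a ball of radius $3/2$. Hence $|Z|\le(3/\eta)^r=n/2$. Let $B_0=B\setminus Z$.

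Each $K$-set $I\subset B_0$ has a certificate $g_I$ with respect to $B$. Scale it so that $\max_Pg_I-\min_Pg_I=1$, which makes it $1$-Lipschitz. It is nonnegative on $Z$, and every point of $B$ is within $\eta$ of $Z$. Thus $g_I\ge-\eta$ on $B$. Since its sum over $I$ is negative, $g_I\le K\eta$ on $I$. Define

$$
H_I=\{j\in B_0\setminus I:\ g_I(y_j)\le K\eta\}.
$$

Let $m=r+2+K$. Every $m$-subset of $B_0$ contains a $K$-set $I$ together with a member of $H_I$. Indeed, Radon's theorem splits $r+2$ of its points into parts $A$ and $A'$ with intersecting hulls and $|A|\le\lfloor r/2\rfloor+1\le K$. Extend $A$ to a $K$-set $I$ using the other $K$ points. Then $g_I\le K\eta$ on $\operatorname{conv}A$, and hence at some point of $A'$.

Now draw $m$ members of $B_0$ in random order, without replacement. There are at most $m2^m$ choices for the positions of $I$ and of the additional member, so a union bound gives

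$$
1\le m2^m\,\frac{\max_I|H_I|}{|B_0|-K}.
$$

Some $H=H_I$ therefore has at least $\gamma n$ members.

Let $W$ be the Euclidean width of $P$ in the direction of $\nabla g_I$. The family $H$ lies in the slab $0\le g_I\le K\eta$, which has thickness $K\eta W$. Every section of $P$ parallel to the slab has $(r-1)$-volume at most $r\operatorname{vol}(P)/W$, because $P$ contains the cones joining that section to a maximizer and a minimizer of $g_I$. Hence $\operatorname{vol}(\operatorname{conv}H)\le rK\eta\operatorname{vol}P$, and (2) follows. ∎

**Proof of Lemma 1(b).** Let $d=r+1$ and $L=\lfloor n/(2d)\rfloor$. Successively remove the vertex sets $S_1,\dots,S_L$ of simplices of maximum volume among the remaining points. Their volumes satisfy $v_1\ge\dots\ge v_L$, with $v_1$ bounded in terms of $T$. At least $n/2$ points remain, and they form a $v_L$-thin family. It suffices to find a constant $m$ such that $v_{a+m}\le v_a/2$ whenever $a+m\le L$.

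Put $\epsilon=1/(10K)$. Partition $[-1,1]^d$ into $Q$ cells of side at most $\epsilon/(2\,d!)$, and take $m=Q^d$. Suppose that $v_{a+m}>v_a/2$. We construct an exact fit, contradicting $e(B)>0$.

Use barycentric coordinates with respect to $S_a$. By maximality and Cramer's rule, every point not removed before $S_a$ has coordinates in $[-1,1]^d$. The coordinate matrix of each of $S_a,\dots,S_{a+m}$ has determinant at least $1/2$ in absolute value. Its inverse therefore has $\ell_\infty$ operator norm at most $2\,d!$.

Two of these $m+1$ simplices, say $(x_1,\dots,x_d)$ and $(x_1',\dots,x_d')$, have $x_l$ and $x_l'$ in the same cell for every $l$. Change to barycentric coordinates with respect to $x_1,\dots,x_d$. Then $x_l$ is the $l$th standard basis vector, and points from the same cell differ by at most $\epsilon$ in every coordinate.

*Case $K\ge d$.* Since $n$ is large, the unremoved points contain $K-d$ disjoint pairs, each within one cell. Treat $x_1',\dots,x_d'$ and the first member of each pair. Give each second member weight $1/K$. The sum of the treated points minus the sum of the second members has all coordinates within $K\epsilon=1/10$ of $1$, and these coordinates sum to $d$. Dividing them by $K$ gives weights on $x_1,\dots,x_d$ that complete an exact fit.

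*Case $K=d-1$.* Consider the $2^K$ matrices $U$ with columns $b_l\in\{x_l,x_l'\}$ for $l\le K$ and $b_d=x_d$. Each satisfies $\|U-\mathrm{Id}\|_\infty\le1/10$, so $\|U^{-1}-\mathrm{Id}\|_\infty\le1/9$. Let $\xi=U^{-1}(x_1+\dots+x_K)$, whose first $K$ coordinates are at least $8/9$. Choose $U$ to maximize $\xi_d$.

Let $c_l$ be the member of $\{x_l,x_l'\}$ that was not chosen, and let $\beta^l=U^{-1}c_l$. This vector is within $1/(9K)$ of the $l$th standard basis vector in every coordinate, so $\beta^l_l>0$. Replacing $b_l$ by $c_l$ changes $\xi_d$ to $\xi_d-\xi_l\beta^l_d/\beta^l_l$. Maximality gives $\beta_d^l\ge0$.

It follows that $\sum_{l\le K}\beta^l$ has its first $K$ coordinates at least $8/9$ and its last coordinate nonnegative. Its coordinates sum to $K$, since they are barycentric. Thus the centroid of $c_1,\dots,c_K$ is a convex combination of $b_1,\dots,b_d$. ∎

### A.3 Proof of Theorem 2

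Fix an integer $n\ge2$. Let $\Omega_h=\{-1,1\}^h$, and call $\{s\}\times\Omega_{h-1}$ the *half $s$* of $\Omega_h$. Unmarked norms in this subsection are maximum norms and the operator norms they induce. Let $u$ be the first standard basis vector of $\mathbb R^d$.

Consider invertible $d\times d$ matrices $A_{-1},A_1$ and linear functionals $E_0,\alpha$ on $\mathbb R^d$ with

$$
A_su=u,\qquad E_0u=1,\qquad\alpha(u)=0 .
$$

Define linear maps $E_h:\mathbb R^d\to\mathbb R^{\Omega_h}$ recursively by $(E_hf)(s,\omega)=(E_{h-1}A_sf)(\omega)$. Then $E_hu$ is the constant function $1$. We call these data a *$(d,k,M)$-system* if the following hold.

**(S1)** The norms of $\alpha$, of both $A_s^{-1}$, and of $E_0,\dots,E_n$ are at most $M$.

**(S2)** Let $1\le h\le n$, and let $I$ be a nonempty set of at most $k$ points in half $s$ of $\Omega_h$. Then there is $f$ with $\|f\|\le M$ and $\alpha(f)=s$ such that $E_hf\ge0$ on the rest of that half and $\sum_IE_hf\le-1/M$.

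**The initial system.** Identify $\mathbb R^{2k+1}$ with the coefficient vectors of polynomials of degree at most $2k$, with $u=1$. Set

$$
(A_sf)(x)=f\Big(\frac{2s+x}{3}\Big),\qquad E_0f=f(0),\qquad\alpha(f)=-f'(0).
$$

Then $(E_hf)(\omega)=f(x_\omega)$, where $x_\omega=\sum_{l\le h}2\omega_l3^{-l}$. These points are at least $3^{-n}$ apart, and $1/3<sx_\omega<1$ on half $s$. For $I$ as in (S2), take

$$
f(x)=\prod_{\omega\in I}(x-x_\omega)^2-9^{-kn}.
$$

This equals $-9^{-kn}$ on $I$ and is nonnegative at the other points. Furthermore,

$$
s\,\alpha(f)=2\Big(\prod_{\omega\in I}x_\omega^2\Big)\sum_{\omega\in I}\frac{1}{sx_\omega}\in[2\cdot9^{-k},\,6k].
$$

Dividing $f$ by this number shows that we have a $(2k+1,k,C_k9^{kn})$-system for a sufficiently large constant $C_k$.

**Lemma 2.** *If a $(d,k,M)$-system exists with $k\ge1$ and $M\ge8(2k+1)$, then a $(2d,2k+1,M^{16n})$-system exists.*

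The next four paragraphs prove the lemma.

**The doubled system.** Put $L=M^3$ and $\rho=M^{-14}$. By (S2) there is $q_0$ with $\alpha(q_0)=1$ and $\|q_0\|\le M$. For $s=\pm1$ define

$$
q_s=q_0-sLu,\qquad P_sq=\alpha(q)q_s,\qquad R_s=P_s+4L(\mathrm{Id}-P_s).
$$

The map $P_s$ is a projection of norm at most $2M^4$. Hence $R_s^{-1}=P_s+(4L)^{-1}(\mathrm{Id}-P_s)$. Since $M\ge24$, we have $\|R_s\|\le M^8$ and $\|R_s^{-1}\|\le M^5$. If $\alpha(q')=1$ and $\|q'\|\le2L$, then $q=R_s^{-1}q'=q_s+(q'-q_s)/(4L)$ satisfies

$$
\alpha(q)=1,\qquad\|q+sLu\|\le2M.\tag{3}
$$

On pairs $(p,q)\in\mathbb R^{2d}$, with distinguished vector $(u,0)$, set

$$
A_s'(p,q)=\big(A_s(p+sq),\ \rho R_sq\big),\qquad E_0'(p,q)=E_0p,\qquad\alpha'(p,q)=-q^{(1)},
$$

where $q^{(1)}$ is the first coordinate of $q$. The three identities for the distinguished vector hold. By induction, $E_h'(p,q)=E_hp+G_hq$, where $G_0=0$ and

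$$
(G_hq)(s,\omega)=s(E_hq)(s,\omega)+\rho\,(G_{h-1}R_sq)(\omega).
$$

Thus $\|G_h\|\le M+M^{-6}\|G_{h-1}\|$, which gives $\|G_h\|\le2M$. Whenever $\|q\|\le2L$, it follows that

$$
\big|E_h'(p,q)-E_h(p+sq)\big|\le\zeta:=4M^{-2}\qquad\text{on half }s.\tag{4}
$$

Property (S1) holds because $\|\alpha'\|=1$, $\|E_h'\|\le3M$ and $\|(A_s')^{-1}\|\le M+M^{19}$.

Call $(p,q)$ *good for* $I\subset\Omega_h$ if

$$
\alpha(q)=1,\quad\|q\|\le2L,\quad\|p\|\le3L,\quad E_h'(p,q)\ge0\text{ on }\Omega_h\setminus I,\quad\sum_IE_h'(p,q)\le-\rho^h .
$$

**Splitting.** Suppose that $|I|\le2k+1$ and that half $s$ contains between $1$ and $k$ points of $I$. Take $f$ from (S2) for those points, and set $q=sf$ and $p=f+\zeta u$. By (4), $E_h'(p,q)-2E_hf$ lies in $[0,2\zeta]$ on half $s$, while $E_h'(p,q)$ lies in $[0,2\zeta]$ on the other half. So $E_h'(p,q)$ is nonnegative off $I$, and

$$
\sum_IE_h'(p,q)\le-\frac2M+2\zeta(2k+1)\le-\frac1M\le-\rho^h.
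$$

The remaining conditions are immediate, so the pair is good for $I$.

**Lifting.** Suppose that $h\ge2$ and that $(p',q')$ is good for $I'\subset\Omega_{h-1}$. Define

$$
q=R_s^{-1}q',\qquad p=-sq+\rho A_s^{-1}p'.
$$

By (3), $\alpha(q)=1$, $\|q\|\le2L$ and $\|p\|\le3L$. Since $A_s'(p,q)=\rho(p',q')$, the restriction of $E_h'(p,q)$ to half $s$ is exactly $\rho E_{h-1}'(p',q')$. For the other half, (3) gives

$$
\|p-sq-2Lu\|\le4M+3\rho ML\le5M.
$$

By (4), $E_h'(p,q)\ge2L-5M^2-\zeta>0$ there. Hence $(p,q)$ is good for $\{s\}\times I'$.

**Verification of (S2).** For $1\le h\le n$, every nonempty $I\subset\Omega_h$ with $|I|\le2k+1$ has a good pair. If $h=1$, or if $I$ meets both halves, splitting applies. Otherwise lifting applies, by induction on $h$.

Now let $I=\{s\}\times I'$ with $h\ge2$, and lift a good pair for $I'$. By (3), $s\alpha'(p,q)\in[L/2,2L]$. Divide the pair by this number. The result has $\alpha'=s$ and norm at most $6$. Its image under $E_h'$ is nonnegative off $I$ and has sum at most $-\rho^n/(2L)\le-M^{-16n}$ over $I$.

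For $h=1$, half $s$ is a single point. The pair $(0,-su)$ has $\alpha'=s$ and takes the value $-1$ there. This proves Lemma 2. ∎

**The panel.** Take $n=\lceil\log_2N\rceil+1$ and apply Lemma 2 to the initial system $j$ times. We obtain a $(d,\,2^j(k+1)-1,\,M)$-system with

$$
d=2^j(2k+1)\le T+1,\qquad\log M=(16n)^j\log(C_k9^{kn})=O(n^{j+1}).
$$

Use any $N$ points of half $1$ of $\Omega_n$ as units. With $e_1,\dots,e_d$ the standard basis, set $Y_{\omega t}=(E_ne_{t+1})(\omega)/M$ for $t<d$, and set all later outcomes to zero. These outcomes lie in $[-1,1]$, and

$$
(E_nf)(\omega)=f^{(1)}+M\sum_{t<d}f^{(t+1)}Y_{\omega t}.
$$

By (S2), every $K$-set has a certificate with margin $1/M$ whose gradient has Euclidean norm at most $\sqrt T M^2$. Then (1) gives $\Delta\ge1/(KTM^3)$. ∎

### A.4 Proof of Theorem 3

**The lower bound.** Divide the units into at most $\lfloor T/3\rfloor$ blocks of size at most $n=\lceil N/\lfloor T/3\rfloor\rceil$, and give each block three periods of its own. Let $t_i=3^{i-n}$. The $i$th unit of a block has outcomes $(t_i,t_i^2,t_i^3)$ in those periods and zero elsewhere.

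Given $I$, choose a block that it meets, and let $j$ be its largest index in that block. Consider $g(t)=t(t-t_{j-1})(t-t_{j+1})$. This is a linear function of the outcomes with gradient norm less than $4$. It vanishes on the other blocks and is nonnegative at every unit except $j$. Moreover,

$$
g(t_j)=-\tfrac43t_j^3,\qquad\sum_{i<j}g(t_i)\le t_j^2\sum_{i\le j-2}t_i\le\tfrac16t_j^3 .
$$

So $g$ is a certificate with margin $t_j^3\ge27^{1-n}$, and (1) proves (a).

**Two sampling inequalities.** For (b) we use the following facts about $m$ uniform draws without replacement from a finite population. Norms are now Euclidean or spectral.

1. Suppose the population consists of positive semidefinite $d\times d$ matrices of norm at most $b$, and the sum $S$ of the draws has mean $\mu\,\mathrm{Id}$. Then $\Pr(\lambda_{\min}(S)\le\mu/2)\le d\,e^{-\mu/(8b)}$ (Tropp, 2011, Theorem 2.2).
2. Suppose it consists of numbers of absolute value at most $b$ and mean square at most $\sigma^2$. Then $\Pr(|S-\mathbb ES|>t)\le2\exp(-t^2/(2m\sigma^2+4bt/3))$. This is Bernstein's inequality, which holds without replacement by Hoeffding (1963, Theorem 4).

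**Trimming.** Let $d=T+1$. For a small absolute constant $c_0$, set

$$
\kappa=\frac{c_0K}{N\log N},\qquad\epsilon^2=(N+1)\exp\Big(-\frac{\kappa N}{2d}\Big).
$$

It suffices to achieve imbalance at most $36\epsilon$. If $\epsilon>1$, any design with equal control weights does so. Assume $\epsilon\le1$, that is, $\kappa N\ge2d\log(N+1)$. For small $c_0$ this implies $\kappa\ge1/N$, $d\le N$ and $N\ge16$.

Put $v_i=(1,y_i)$ and $\Pi=\operatorname{diag}(0,1,\dots,1)$. For a nonempty set $B$ of units, let

$$
\Sigma_B=\sum_{i\in B}v_iv_i^\top+\epsilon^2\Pi .
$$

Start with all units, and delete a unit $i$ as long as one has $v_i^\top\Sigma_B^{-1}v_i>\kappa$. Each deletion multiplies the determinant by $1-v_i^\top\Sigma_B^{-1}v_i<e^{-\kappa}$.

The determinant is initially at most $(N+1)^d$, by Hadamard's inequality. It is always at least its value for a single unit, which is $\epsilon^{2T}\ge\epsilon^{2d}$. The ratio of these bounds is $e^{\kappa N/2}$, so at most $N/2$ units are deleted. They become controls of weight zero.

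Let $B$ be the final set and $n=|B|\ge N/2$. For the analysis, write $z_i=\Sigma_B^{-1/2}v_i$ and $\Pi'=\epsilon^2\Sigma_B^{-1/2}\Pi\Sigma_B^{-1/2}$. Then

$$
\|z_i\|^2\le\kappa\quad(i\in B),\qquad\sum_{i\in B}z_iz_i^\top+\Pi'=\mathrm{Id}.\tag{5}
$$

**Randomization.** Split $B$ uniformly at random into a treated set $I$ of size $K$ and control sets $Q_1,Q_2$ of prescribed sizes that differ by at most one. Since $K\le n/2$, each control set has at least $n/8$ members. Define

$$
\Gamma=\sum_{j\in Q_1}z_jz_j^\top+\Pi',\qquad x=\sum_{i\in I}z_i-\frac K{|Q_2|}\sum_{j\in Q_2}z_j,\qquad\theta_j=z_j^\top\Gamma^{-1}x\quad(j\in Q_1).
$$

Apply the first sampling inequality to the matrices $z_iz_i^\top+\Pi'/n$, whose norms are at most $3\kappa$. It gives $\Gamma\succeq\mathrm{Id}/16$ except with probability $d\,e^{-1/(192\kappa)}$.

Condition on a set $Q_1$ for which this holds, and fix $j\in Q_1$. By (5), the numbers $a_i=z_j^\top\Gamma^{-1}z_i$ satisfy $|a_i|\le16\kappa$ and $\sum_{i\in B}a_i^2\le256\kappa$. The set $I$ is uniform in $B\setminus Q_1$, which has at least $N/16$ members, and

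$$
\theta_j=\Big(1+\frac K{|Q_2|}\Big)\Big(\sum_{i\in I}a_i-\mathbb E\Big[\sum_{i\in I}a_i\,\Big|\,Q_1\Big]\Big).
$$

The first factor is at most $5$. The second sampling inequality, with $t=K/(5N)$, gives

$$
\Pr\big(|\theta_j|>K/N\mid Q_1\big)\le2\exp\Big(-\frac{c_1K}{N\kappa}\Big)=2N^{-c_1/c_0}
$$

for an absolute constant $c_1>0$. Define $\theta_j$ for $j\in Q_2$ by exchanging the two control sets. For small $c_0$, a union bound shows that all $|\theta_j|\le K/N$ with probability at least $1/2$.

**The weights.** Let $w'$ equal $\theta_j/K$ on $Q_1$ and $1/|Q_2|$ on $Q_2$. Then

$$
\sum_{i\in I}v_i-K\sum_jw_j'v_j=\Sigma_B^{1/2}\,\Pi'\,\Gamma^{-1}x=\epsilon^2\,\Pi\,\Sigma_B^{-1/2}\Gamma^{-1}x.
$$

The first coordinate of the right side is zero, so $w'$ sums to one. By (5), $\|\epsilon\Pi\Sigma_B^{-1/2}\|\le1$ and $\|x\|^2\le K+K^2/|Q_2|\le5K$. The right side therefore has norm at most $16\epsilon\sqrt{5K}$, and the signed weights $w'$ have imbalance at most $36\epsilon$.

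Define $w''$ with the control sets exchanged, and return $w=(w'+w'')/2$. These weights sum to one and have imbalance at most $36\epsilon$. For $j\in Q_a$,

$$
w_j=\frac12\Big(\frac1{|Q_a|}+\frac{\theta_j}K\Big)\in\Big[0,\frac9N\Big].
$$

The square roots of $\Sigma_B$ cancel in the definition of $\theta_j$, so the procedure requires only $O(N)$ inversions of $d\times d$ matrices and polynomially many further operations. This proves (b). ∎
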